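# Tight Worst-Case State Bounds for Supervisor Localization of Discrete-Event Systems under Partial Observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Cai and Wonham showed that a partial-observation supervisor can be replaced by local controllers, one per controllable event. Their algorithm gives controllers with at most $2^{|X|}$ states, where $X$ is the state set of the controlled behavior. We determine the necessary worst-case size up to a constant factor. Let $n$ be the number of states in the product of the plant and a controllable and observable behavior. We construct equivalent local controllers with at most $3^{n/3}$ states each, in time polynomial in the input and output sizes. For every $n\ge33$ divisible by 3, we give an instance on which some controller needs $3^{n/3-1}$ states. This remains true when an event is controlled by any number of independent deterministic automata whose states are combined by an arbitrary memoryless rule. If size is measured by $|X|$ alone, with the plant unrestricted, the corresponding lower bound is $2^{|X|-4}$.

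## I. Introduction

Supervisor localization [1] distributes the control action of a monolithic supervisor among the agents of a discrete-event system (DES). Its extension to partial observation is due to Zhang, Cai and Wonham [2]. Their main theorem states that local controllers built from control covers on uncertainty sets jointly achieve the controlled behavior $\mathbf{SUP}$. Later work treats supervisor reduction under partial observation [3], and large systems in which several controllers act on one event [4]. Small controllers are a principal aim of localization, but the size guarantee in [2] is that of the subset construction.

In this paper we strengthen the main theorem of [2] by a state bound that is optimal within a constant factor. Let $n$ be the number of reachable states of the product of $\mathbf{SUP}$ with the plant. This is simply the size of $\mathbf{SUP}$ when, as is usual, $\mathbf{SUP}$ is computed by pruning a product with the plant. We obtain the same closed and marked behaviors as [2] with at most $3^{n/3}<1.443^n$ states per controller (Theorem 1). The event sets are also minimal under inclusion, except possibly for the one controller responsible for marking. By contrast, the algorithm of [2] can return $2^{n-4}$ or more states where two suffice (Proposition 1).

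Our main contribution is the proof that more general architectures cannot improve this bound by more than a constant factor (Theorem 2). One might hope to replace a large controller by many small ones, combined by conjunction as in [4] or by another rule, as in decentralized control [5]. We allow any number of deterministic automata, each reading all observable events, and any function of their current states. Some automaton must still have $3^{n/3-1}$ states in the worst case. Counting the states of the product cannot show this, because the number of automata is unrestricted.

The upper bound adapts known ideas. Maximal sets of compatible states go back to Paull and Unger [6]. Jirásková and Pighizzini [7], and Moreira, Pighizzini and Reis [8], combined them with the Moon–Moser theorem [9]. They obtained tight bounds of order $3^{n/3}$ for converting self-verifying and partially specified automata into a *single* deterministic automaton. The test on pairs of states is due to Tsitsiklis [10], who also showed that supervisors can be exponentially large. Minimal observed event sets are studied in [11].

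The closest work on the lower bound is by Nicol [12, Section 5]. He finds words separated by a $q$-state nondeterministic automaton whose deterministic separation needs $2^{\Theta(q)}$ states. We use his scheme of nested delimiters, minimal images and block replacement. His replacement step counts pairs of states, and on our examples it gives only the square roots of the correct bounds. We remove this loss by a permutation-group argument (Lemma 5) and by a linear form of replacement (Lemma 6). Letting words act on indicator vectors, as the latter does, is familiar from synchronizing automata [13].

Section II states the problem. Section III gives the localization procedure, and Section IV its cost and an example. Section V proves the lower bounds, and Section VI concludes.

## II. Preliminaries and Problem Formulation

### A. Supervisory Control under Partial Observation

The plant is a finite deterministic generator $\mathbf G=(Q,\Sigma,\delta,q_0,Q_m)$ with closed behavior $L(\mathbf G)$ and marked behavior $L_m(\mathbf G)$. The controllable events form a nonempty set $\Sigma_c$, and the observable events a set $\Sigma_o$. For $\Omega\subseteq\Sigma$, the projection $P_\Omega$ erases the events outside $\Omega$. Put $P=P_{\Sigma_o}$.

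Let $\mathbf{SUP}=(X,\Sigma,\xi,x_0,X_m)$ be reachable and nonblocking, with $\emptyset\ne K=L_m(\mathbf{SUP})\subseteq L_m(\mathbf G)$. We assume that it is *controllable*:
$$L(\mathbf{SUP})(\Sigma\setminus\Sigma_c)\cap L(\mathbf G)\subseteq L(\mathbf{SUP}).$$
We also assume that it is *observable*: for $s,s'\in L(\mathbf{SUP})$ with $Ps=Ps'$, and $\sigma\in\Sigma$,

- $s\sigma\in L(\mathbf{SUP})$ and $s'\sigma\in L(\mathbf G)$ imply $s'\sigma\in L(\mathbf{SUP})$;
- $s\in K$ and $s'\in L_m(\mathbf G)$ imply $s'\in K$.

The supremal controllable and relatively observable behavior used in [2] satisfies both assumptions. Conversely, any such $K$ arises in the setting of [2] by taking $K$ as both the specification and the ambient language.

We say that $\mathbf{SUP}$ *refines* $\mathbf G$ if there is a map $\kappa:X\to Q$ with $\kappa(\xi(x_0,s))=\delta(q_0,s)$ for all $s\in L(\mathbf{SUP})$. Let $n$ be the number of reachable states of $\mathbf{SUP}\|\mathbf G$. This product refines $\mathbf G$ and has the same behaviors as $\mathbf{SUP}$. If $\mathbf{SUP}$ already refines $\mathbf G$, then $n=|X|$.

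The *uncertainty set* of $s\in L(\mathbf{SUP})$ is
$$U_\Omega(s)=\{\xi(x_0,s')\mid s'\in L(\mathbf{SUP}),\ P_\Omega s'=P_\Omega s\}.$$
We omit the subscript when $\Omega=\Sigma_o$.

### B. Formulation of the Localization Problem

Following [2], a *local controller* for $\alpha\in\Sigma_c$ is a generator $\mathbf{LOC}_\alpha=(Y_\alpha,\Sigma_\alpha,\eta_\alpha,y_{0,\alpha},Y_{m,\alpha})$ with $\alpha\in\Sigma_\alpha\subseteq\Sigma_o\cup\{\alpha\}$. An unobservable $\alpha$ may label only selfloops. With $P_\alpha=P_{\Sigma_\alpha}$, we require for all $s\in L(\mathbf{SUP})$ with $s\alpha\in L(\mathbf G)$ that
$$P_\alpha(s)\alpha\in L(\mathbf{LOC}_\alpha)\iff s\alpha\in L(\mathbf{SUP}).\tag{1}$$
A *solution* of the localization problem is a set of local controllers satisfying
$$L(\mathbf G)\cap\bigcap_{\alpha\in\Sigma_c}P_\alpha^{-1}L(\mathbf{LOC}_\alpha)=L(\mathbf{SUP}),\tag{2}$$
$$L_m(\mathbf G)\cap\bigcap_{\alpha\in\Sigma_c}P_\alpha^{-1}L_m(\mathbf{LOC}_\alpha)=K.\tag{3}$$
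We seek a solution whose largest controller is small.

The lower bounds apply to a wider class. By an *automaton* we mean a finite, complete, deterministic transition table over $\Sigma_o$. We write $yw$ for the state reached from $y$ by the word $w$. A *fusion scheme* for $\alpha$ is a family of automata with initial states $y_i$, $i\in I$, together with a function $f$ such that
$$f\big((y_i\,P(s))_{i\in I}\big)=1\iff s\alpha\in L(\mathbf{SUP})$$
whenever $s\in L(\mathbf{SUP})$ and $s\alpha\in L(\mathbf G)$. Neither $I$ nor $f$ is restricted.

Every solution, even one with several controllers per event, gives a fusion scheme on the same state sets: fill in missing transitions by selfloops, and let $f$ test that no controller blocks $\alpha$.

## III. Localization Procedure

In this section we replace $\mathbf{SUP}$, if necessary, by the reachable part of $\mathbf{SUP}\|\mathbf G$. Thus it refines $\mathbf G$ and $|X|=n$. We fix one event $\alpha_0\in\Sigma_c$ whose controller will be responsible for marking.

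### A. Control Consistency

An event $\alpha\in\Sigma_c$ is *enabled* at $x$ if $\xi(x,\alpha)$ is defined. It is *disabled* at $x$ if $\delta(\kappa(x),\alpha)$ is defined but $\xi(x,\alpha)$ is not. Two states *conflict* for $\alpha$ if $\alpha$ is enabled at one and disabled at the other. For $\alpha=\alpha_0$, they also conflict if one lies in $X_m$ and the other in $\kappa^{-1}(Q_m)\setminus X_m$.

**Definition 1.** Fix $\alpha\in\Sigma_c$ and $\Omega\subseteq\Sigma_o$. States $x,x'$ are *consistent* if there are no strings $t,t'$ with $P_\Omega t=P_\Omega t'$ such that $\xi(x,t)$ and $\xi(x',t')$ are defined and conflict. The set $\Omega$ is *admissible* if $x_0$ is consistent with itself. A *clique* is a nonempty set $C\subseteq X$ such that every pair in $C\times C$ is consistent.

For $\sigma\in\Omega$, put
$$\mathrm{Post}_\sigma(C)=\{\xi(x,t)\mid x\in C,\ P_\Omega t=\sigma,\ \xi(x,t)\text{ defined}\}.$$

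**Lemma 1.**

(a) $\Sigma_o$ is admissible. If $\Omega$ is admissible and $\Omega\subseteq\Omega'\subseteq\Sigma_o$, then so is $\Omega'$.

(b) If $\Omega$ is admissible, every $U_\Omega(s)$ is a clique. In particular, every state is consistent with itself.

(c) If $C$ is a clique, then $\mathrm{Post}_\sigma(C)$ is empty or a clique.

*Proof.* A conflict between states reached by strings with the same image under $P$ would violate observability. Moreover, equality under $P_{\Omega'}$ implies equality under $P_\Omega$. This proves (a).

By Definition 1, strings with equal $P_\Omega$-images take consistent pairs to consistent pairs. Applying this to $(x_0,x_0)$ gives (b), and applying it to pairs in $C$ gives (c). ∎

### B. Construction of the Local Controllers

For each $\alpha\in\Sigma_c$, perform the following steps.

*Step 1) Event set.* Start with $\Omega=\Sigma_o$. Examine each event of $\Sigma_o\setminus\{\alpha\}$ once, and delete it if the remaining set is admissible. For the final $\Omega$, put $\Sigma_\alpha=\Omega\cup\{\alpha\}$.

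*Step 2) Transitions.* For a clique $C$, let $[C]$ be the maximal clique obtained by adding states greedily in a fixed order. Put $y_{0,\alpha}=[U_\Omega(\epsilon)]$. At a maximal clique $C$, define transitions as follows.

- For $\sigma\in\Omega\setminus\{\alpha\}$, go to $[\mathrm{Post}_\sigma(C)]$ if $\mathrm{Post}_\sigma(C)\ne\emptyset$, and stay at $C$ otherwise.
- Define an $\alpha$-transition exactly when $\alpha$ is enabled at some state of $C$. It leads to $[\mathrm{Post}_\alpha(C)]$ if $\alpha$ is observable, and to $C$ otherwise.

Let $Y_\alpha$ consist of the maximal cliques reachable from $y_{0,\alpha}$.

*Step 3) Marking.* If $\alpha=\alpha_0$, mark the cliques that meet $X_m$. Otherwise mark all of $Y_\alpha$.

**Lemma 2.** The resulting generator $\mathbf{LOC}_\alpha$ is a local controller for $\alpha$.

This will follow from the proof of the next theorem.

### C. Main Result

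**Theorem 1.** Let $\mathbf{SUP}$ be controllable and observable, and let $n$ be the number of reachable states of $\mathbf{SUP}\|\mathbf G$. The generators constructed above have the following properties.

(i) They satisfy (2) and (3).

(ii) Each has at most $3^{n/3}$ states.

(iii) For $\alpha\ne\alpha_0$, no solution has a controller for $\alpha$ whose event set is a proper subset of $\Sigma_\alpha$. The same holds for $\alpha_0$ if $K=L(\mathbf{SUP})\cap L_m(\mathbf G)$.

*Proof.* (i) We first show by induction that, for $s\in L(\mathbf{SUP})$,
$$C_\alpha(s):=\eta_\alpha(y_{0,\alpha},P_\alpha s)\ \text{ is defined and contains }U_\Omega(s).\tag{4}$$
This holds for $s=\epsilon$. Suppose that it holds for $s$ and that $s\sigma\in L(\mathbf{SUP})$. If $\sigma=\alpha$, the required transition exists because $\alpha$ is enabled at $\xi(x_0,s)\in C_\alpha(s)$. If $\sigma\notin\Omega$, neither the controller state nor the uncertainty set changes. If $\sigma\in\Omega$, then
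$$\emptyset\ne U_\Omega(s\sigma)=\mathrm{Post}_\sigma(U_\Omega(s))\subseteq[\mathrm{Post}_\sigma(C_\alpha(s))]=C_\alpha(s\sigma).$$
This proves (4). Since $\xi(x_0,s)\in C_\alpha(s)$, it gives the inclusion $\supseteq$ in both (2) and (3).

For the reverse inclusion in (2), use induction on length. Let $s\in L(\mathbf{SUP})$, and let $s\sigma$ belong to the left side. If $\sigma$ is uncontrollable, controllability gives $s\sigma\in L(\mathbf{SUP})$. Otherwise $\mathbf{LOC}_\sigma$ permits $\sigma$, so $\sigma$ is enabled at a state of $C_\sigma(s)$. This clique also contains $x=\xi(x_0,s)$, so $\sigma$ is not disabled at $x$. As $s\sigma\in L(\mathbf G)$, it is enabled at $x$.

Now let $s$ belong to the left side of (3). By (2), $x=\xi(x_0,s)$ is defined, and $\kappa(x)\in Q_m$. The clique $C_{\alpha_0}(s)$ contains $x$ and a state of $X_m$. These do not conflict, so $x\in X_m$.

(ii) The states of $\mathbf{LOC}_\alpha$ are maximal cliques of a graph on $n$ vertices. By the Moon–Moser theorem [9], such a graph has at most $3^{n/3}$ maximal cliques.

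(iii) Suppose that a solution has a controller for $\alpha$ over $\Sigma'\subsetneq\Sigma_\alpha$, and put $\Omega'=\Sigma'\cap\Sigma_o$. By (2), this controller follows every string of $L(\mathbf{SUP})$. Two such strings with equal $P_{\Omega'}$-images lead it to the same state. By (1), $\alpha$ cannot be enabled after one and disabled after the other. Under the stated hypotheses there are no other conflicts, so $\Omega'$ is admissible.

Since $\alpha\in\Sigma'$, we have $\Omega'\subseteq\Omega\setminus\{\sigma\}$ for some $\sigma\in\Omega\setminus\{\alpha\}$. By Lemma 1(a), Step 1 would have deleted $\sigma$, a contradiction. ∎

*Proof of Lemma 2.* The selfloop condition holds by Step 2. The implication $\Leftarrow$ in (1) follows from (4), and $\Rightarrow$ is the controllable case in the proof of (2). ∎

## IV. Localization Algorithm and Example

To compute consistency, form a graph on $X\times X$ in which an event of $\Omega$ moves both components and any other event moves one. The inconsistent pairs are those from which a conflicting pair is reachable. A backward search finds them in time $O(|\Sigma|n^2)$.

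Step 1 needs $O(|\Sigma|)$ such searches. Once the graph of transitions labeled outside $\Omega$ is stored, each set $[\mathrm{Post}_\sigma(C)]$ can be computed and looked up in time $O(n^2)$. Only reachable cliques are generated, so the total time for one controller is
$$O\big(|\Sigma|\,n^2\,(|\Sigma|+|Y_\alpha|)\big).$$

The algorithm of [2] instead lists all uncertainty sets and returns a *control congruence*, with one controller state per cell. A control congruence is a partition of the uncertainty sets. No cell contains both a set at which $\alpha$ is enabled and one at which it is disabled. Also, if two sets share a cell, so do their successors under an observable event, whenever both exist.

**Proposition 1.** For every $n\ge5$ there is an $n$-state controllable and observable $\mathbf{SUP}$, refining its plant, for which every control congruence has at least $2^{n-4}$ cells. With a suitable order in Step 1, our procedure returns at most two states.

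*Proof.* Put $m=n-4$. The plant has states $\nu,0,1,\dots,m,g,b$, all marked, with $\nu$ initial. Its transitions are:

- $\tau:\nu\to0$;
- $a:j\to j+1$ for $0\le j<m$, and $c:j\to j+1$ for $1\le j<m$;
- $t_+:m\to g$ and $t_-:m\to b$;
- selfloops $a,c,t_+,t_-$ at $\nu$, and selfloops $\alpha$ at $g$ and $b$.

Only $\tau$ is unobservable, and only $\alpha$ is controllable. Obtain $\mathbf{SUP}$ by deleting the selfloop at $b$.

A nonempty path of $\mathbf{SUP}$ into $g$ ends in $t_+$ or $\alpha$, and one into $b$ ends in $t_-$. Hence, for $\Omega=\{t_+,t_-,\alpha\}$, the only inconsistent pair is $\{g,b\}$. It follows that $\Omega$ is admissible, that $\mathbf{SUP}$ is observable, and that there are two maximal cliques. Erasing $t_-$ would confuse $\tau a^mt_+$ with $t_+\tau a^mt_-$, and erasing $t_+$ fails symmetrically. Thus Step 1 returns this $\Omega$ if it examines $a$ and $c$ first.

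Words over $\{a,c\}$ produce every uncertainty set $\{\nu,0\}\cup S$ with $S\subseteq\{1,\dots,m\}$. Suppose that the sets for $S$ and $S'$ share a cell, with $j\in S\setminus S'$. The word $c^{m-j}t_+$ then puts $\{\nu,0,g\}$ in the cell of $\{\nu,0\}$. The word $c^{m-j}t_-$ puts $\{\nu,0,b\}$ in that cell too, which is forbidden. So there are at least $2^m$ cells. ∎

## V. Lower Bounds for General Control Architectures

**Theorem 2.** There are controllable and observable behaviors, each with a single controllable event $\alpha$, as follows.

(a) For every $m\ge10$, there is a $\mathbf{SUP}$ refining its plant, with $n=3m+3$ states and seven observable events, such that every fusion scheme for $\alpha$ contains an automaton with at least $3^m=3^{n/3-1}$ states.

(b) For every $m\ge1$, there is a $\mathbf{SUP}$ with $|X|=m+4$, not required to refine its plant, such that every fusion scheme for $\alpha$ contains an automaton with at least $2^m=2^{|X|-4}$ states.

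Part (a) matches Theorem 1 within a factor of 3. Part (b) shows that $n$ cannot be replaced there by $|X|$, and that for unrestricted plants the bound $2^{|X|}$ of [2] is optimal within a factor of 16.

### A. Blocks, Clauses and Formulas

In both examples $\Sigma_o=\Delta\cup\{\rho,\#,\alpha\}$, and all states are marked. Transitions that are not listed are undefined.

A *block* is a word $w\rho$ with $w\in\Delta^*$. Each block will be assigned a value, making it a 0-block or a 1-block. A *clause* is a possibly empty sequence of blocks followed by $\#$. It is *true* if it contains a 1-block. A *formula* is a possibly empty sequence of clauses, and is *true* if all its clauses are true. Both examples will have this property:

(F) Every formula equals $Ps$ for some $s\in L(\mathbf{SUP})$ such that $s\alpha\in L(\mathbf G)$, and such that $s\alpha\in L(\mathbf{SUP})$ exactly when the formula is true.

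Fix $k\ge2$. Let $\mathcal A$ be the finite set of automata with fewer than $k$ states, taken up to isomorphism. For each $A\in\mathcal A$, choose a true formula whose map on the states of $A$ has the smallest possible image. Let $\varphi$ be the concatenation of these formulas, and let $Z_A$ be its image in $A$. The next lemma is the argument of [12, Lemmas 10 and 11].

**Lemma 3.**

(a) If $c$ is a true clause, then $c\varphi$ permutes every $Z_A$.

(b) Assume (F). If there is a false clause $c$ such that $c\varphi$ permutes every $Z_A$, then every fusion scheme for $\alpha$ contains an automaton with at least $k$ states.

*Proof.* The image of a concatenation is no larger than the image of any factor. Hence $|Z_A|$ is the least image size of a true formula in $A$. If $c$ is true, the true formula $\varphi c\varphi$ has image $Z_Ac\varphi\subseteq Z_A$. Minimality forces equality, which proves (a).

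Under the hypothesis of (b), the true formula $\varphi$ and the false formula $\varphi(c\varphi)^{k!}$ induce the same map on every $A\in\mathcal A$. A scheme made of such automata takes the same decision after both, contrary to (F). ∎

### B. Behaviors That Refine the Plant

Let $m\ge10$. The plant has states $r_0,r_1,r_2$, with $r_0$ initial, and *register states* $(j,a)$ for $1\le j\le m$ and $a\in\mathbb F_3$. Its transitions are as follows.

- For each $j$, an unobservable event $\tau_j$ takes $r_0$ to $(j,0)$.
- The four events of $\Delta$ permute the register states. The first shifts the index $j$ cyclically, and the second exchanges the indices 1 and 2. The third sends $(1,a)$ to $(1,a+1)$, and the fourth sends $(1,a)$ to $(1,-a)$. Each is a selfloop at the remaining register states and at $r_1,r_2$.
- The event $\rho$ takes $(1,1)$ to $r_1$, and takes $(1,0)$ and $(1,2)$ to $r_0$. It is a selfloop at $r_1,r_2$.
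- The event $\#$ takes $r_1$ to $r_0$, and takes $r_0$ and $r_2$ to $r_2$.
- The event $\alpha$ is a selfloop at $r_0$ and $r_2$.

Obtain $\mathbf{SUP}$ by deleting the $\alpha$-selfloop at $r_2$. It is controllable and refines the plant.

For $v\in V=\mathbb F_3^m$, let $S_v=\{(j,v_j)\mid1\le j\le m\}$. The uncertainty sets are among
$$U_0=\{r_0\}\cup S_0,\qquad S_v\ (v\in V),\qquad\{r_1\},\qquad\{r_2\}.$$
None contains both $r_0$ and $r_2$, so $\mathbf{SUP}$ is observable.

Through the sets $S_v$, a word $w\in\Delta^*$ acts on $V$ by a map $\gamma(w)$. These maps form the group $\Gamma$ of all maps $v\mapsto vL+v'$, where $L$ is a signed permutation matrix and $v'\in V$. Let $v(w)$ be the image of $0$ under $\gamma(w)$. Give the block $w\rho$ value 1 exactly when $v(w)_1=1$.

From $U_0$, a 0-block returns to $U_0$ and a 1-block leads to $\{r_1\}$. Therefore a true formula leads to $U_0$ and a false formula to $\{r_2\}$. This proves (F).

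**Lemma 4.** A $d$-dimensional subspace $W\subseteq V$ has at least $\binom md$ distinct images under signed permutation matrices.

*Proof.* Let $\omega=\sum_{|J|=d}c_Je_J\in\Lambda^dV$ be the exterior product of a basis of $W$, written in the standard basis. Let $N$ be the span of the images of $\omega$ under signed permutation matrices. Each image of $W$ determines the corresponding image of $\omega$ up to a scalar, so $W$ has at least $\dim N$ images.

Let $D_j$ be the operator on $\Lambda^dV$ induced by negating coordinate $j$. It negates $e_J$ if $j\in J$ and fixes it otherwise. Choose $J$ with $c_J\ne0$. Since 2 is invertible in $\mathbb F_3$, we may form
$$\prod_{j\in J}\frac{1-D_j}{2}\prod_{j\notin J}\frac{1+D_j}{2}.$$
This operator preserves $N$ and sends $\omega$ to $c_Je_J$, so $e_J\in N$. Permuting coordinates puts every standard basis vector in $N$. Hence $\dim N=\binom md$. ∎

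**Lemma 5.** Let $A$ be an automaton with fewer than $3^m$ states, and let $p,q$ be states of $A$. There are a 0-block $\beta$ and a 1-block $\beta'$ with $p\beta=p\beta'$ and $q\beta=q\beta'$.

*Proof.* It suffices to find $w,w'\in\Delta^*$ with
$$pw=pw',\qquad qw=qw',\qquad v(w)\ne v(w').\tag{5}$$
Indeed, a suitable $u\in\Delta^*$ moves a differing coordinate to the first position and translates it so that $v(w'u)_1=1$. Then $\beta=wu\rho$ and $\beta'=w'u\rho$ are as required. We suppose that (5) never holds, and show that $A$ has at least $3^m$ states.

*Passing to a group.* Associate with each $w\in\Delta^*$ the pair consisting of its map on $A$ and $\gamma(w)$. These pairs form a finite monoid $M$, and we write $\gamma$ also for its second projection. We use a standard fact [14, Appendix A]: the minimal ideal of a finite monoid contains an idempotent $e$, and $H=eMe$ is a group with identity $e$. Since $\Gamma$ is a group, $\gamma(e)=1$, and so $\gamma(H)=\Gamma$.

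The group $H$ acts by permutations on the image $Y$ of $e$ in $A$. Put $y_1=pe$ and $y_2=qe$. If $h\in H$ fixes both, then $ph=pe$ and $qh=qe$. As (5) never holds, $\gamma(h)$ fixes $0\in V$.

Identify $V$ with the translation subgroup of $\Gamma$, and let $T$ be its inverse image in $H$. Then $T$ is normal in $H$ and $\gamma(T)=V$. For $y\in Y$, let $T_y$ be the stabilizer of $y$ in $T$, and put $W_y=\gamma(T_y)$. This is a subgroup, hence a subspace, of $V$. A translation fixing $0$ is trivial, so
$$T_{y_1}\cap T_{y_2}\subseteq\ker\gamma.\tag{6}$$
By symmetry, assume that $d:=\dim W_{y_1}\le\dim W_{y_2}$.

*The size of a $T$-orbit.* We have
$$|y_1T|=[T:T_{y_1}]\ge[V:W_{y_1}]=3^{m-d}.$$
By (6), we also have
$$|y_1T|\ge|y_1T_{y_2}|=[T_{y_2}:T_{y_1}\cap T_{y_2}]\ge|W_{y_2}|\ge3^d.$$

*The number of $T$-orbits.* Since $T$ is normal, $y_1H$ is a disjoint union of $T$-orbits of equal size. Let $L(h)$ be the linear part of $\gamma(h)$. From $T_{yh}=h^{-1}T_yh$ we obtain $W_{yh}=W_yL(h)$. Thus $W_y$ is constant on each $T$-orbit. As $y$ ranges over $y_1H$, it runs through all images of $W_{y_1}$ under signed permutation matrices. By Lemma 4, $y_1H$ contains at least $\binom md$ orbits of $T$.

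With $t=\min(d,m-d)\le m/2$, we conclude that
$$|Y|\ge\binom mt3^{m-t}.$$
It remains to check that $\binom mt\ge3^t$. For $t\le5$, use $m\ge10$ and the values $\binom{10}t=1,10,45,120,210,252$. For $t\ge5$, use $\binom mt\ge\binom{2t}t$. The latter equals $252\ge3^5$ at $t=5$, and grows by the factor $2(2t+1)/(t+1)\ge3$ at each step. Hence $|Y|\ge3^m$, a contradiction. ∎

*Proof of Theorem 2(a).* Take $k=3^m$. List all triples $(A_i,p_i,q_i)$, $1\le i\le\ell$, with $A_i\in\mathcal A$ and distinct $p_i,q_i\in Z_{A_i}$. By Lemma 5, choose successively a 0-block $\beta_i$ and a 1-block $\beta_i'$ that act alike on each of the states
$$p_i\beta_1\cdots\beta_{i-1}\quad\text{and}\quad q_i\beta_1\cdots\beta_{i-1}.$$
The clause $c=\beta_1\cdots\beta_\ell\#$ is false. Replacing its $i$th block by $\beta_i'$ gives a true clause $c_i$. By Lemma 3(a),
$$p_ic\varphi=p_ic_i\varphi\ne q_ic_i\varphi=q_ic\varphi.$$
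So $c\varphi$ maps each $Z_A$ injectively into itself, and Lemma 3(b) applies. ∎

### C. Behaviors with an Unrestricted Plant

Now let $m\ge1$ and $\Delta=\{d_1,\dots,d_m\}$. The generator $\mathbf{SUP}$ has states $r_0,r_1,r_2,r_3,1,\dots,m$, with $r_0$ initial, and these transitions.

- For each $j$, an unobservable event $\tau_j$ takes $r_0$ to $j$.
- The event $d_j$ takes $r_0$ to $r_2$, is undefined at $j$, and is a selfloop elsewhere.
- The event $\rho$ takes $1,\dots,m,r_1$ to $r_1$, takes $r_0,r_2$ to $r_0$, and fixes $r_3$.
- The event $\#$ takes $r_1$ to $r_0$, and takes $r_0,r_3$ to $r_3$.
- The event $\alpha$ is a selfloop at $r_0$.

Let $\mathbf G$ generate and mark the regular, prefix-closed language
$$L(\mathbf{SUP})\cup\{s\alpha\mid s\in L(\mathbf{SUP}),\ r_0\notin U(s)\}.$$
Only $\alpha$ is ever disabled, and only when no lookalike string enables it. Hence $\mathbf{SUP}$ is controllable and observable.

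Give a block value 0 exactly when it contains all of $d_1,\dots,d_m$. Consider the uncertainty set at the start of a formula, or just after one of its symbols $\rho$ or $\#$. It contains $r_0$ or $r_3$, and it omits $r_2$. It contains all of $1,\dots,m$ if it contains $r_0$, and none of them otherwise.

A block leaves the membership of $r_0$ unchanged and never removes $r_1$. It introduces $r_1$ exactly when $r_0$ is present and the block has value 1. After $\#$, the state $r_1$ is absent, and $r_0$ is present exactly when $r_1$ was present before. Thus every formula is a possible observation, and $r_0$ is present after it exactly when it is true. This proves (F).

Words act linearly on the real vector space whose basis is the state set of an automaton. This action preserves the sum of the coordinates.

**Lemma 6.** Let $A$ have fewer than $2^m$ states, and let $\theta$ be a vector with nonzero coordinate sum. There is a 0-block $\beta$ such that $\theta\beta$ is an affine combination of vectors $\theta\beta'$ in which each $\beta'$ is a 1-block.

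*Proof.* For $J\subseteq\{1,\dots,m\}$, let $w_J$ list the events $d_j$, $j\in J$, in increasing order. The $2^m$ vectors $\theta w_J$ satisfy a nontrivial linear relation. Choose $J$ maximal under inclusion among the sets with nonzero coefficient. Then
$$\theta w_J=\sum_{J'\not\supseteq J}\mu_{J'}\,\theta w_{J'},$$
and comparing coordinate sums gives $\sum\mu_{J'}=1$. Apply $w_{\bar J}\rho$ to both sides, where $\bar J$ is the complement of $J$. The block $w_Jw_{\bar J}\rho$ has value 0. Each block $w_{J'}w_{\bar J}\rho$ omits some $d_j$ with $j\in J\setminus J'$, and so has value 1. ∎

*Proof of Theorem 2(b).* Take $k=2^m$, list $\mathcal A$ as $A_1,\dots,A_\ell$, and let $\zeta_i$ be the indicator vector of $Z_{A_i}$. Choose 0-blocks $\beta_i$ successively by applying Lemma 6 in $A_i$ to $\zeta_i\beta_1\cdots\beta_{i-1}$. Let $c$ be the false clause $\beta_1\cdots\beta_\ell\#$.

By linearity, $\zeta_ic\varphi$ is an affine combination of vectors $\zeta_ic'\varphi$, where each $c'$ is a true clause. By Lemma 3(a), all these vectors equal $\zeta_i$. Hence $\zeta_ic\varphi=\zeta_i$, which means that $c\varphi$ permutes $Z_{A_i}$. Lemma 3(b) completes the proof. ∎

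## VI. Conclusions

A controllable and observable behavior whose product with the plant has $n$ states can be localized with at most $3^{n/3}$ states per controller. For $n\ge33$ divisible by 3, this is within a factor of 3 of the worst-case optimum, even with arbitrarily many independent deterministic controllers and any memoryless fusion rule. These are worst-case statements, and the procedure need not give the smallest controller for an individual system. We leave open the exact constant, and the corresponding bounds when controllers may exchange a limited amount of information about their states.
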